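\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}

\newcommand{\vote}{\mathsf{vote}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\wM}{\widetilde{M}}
\newcommand{\wE}{\widetilde{E}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Finding strongly popular $b$-matchings\\ of bipartite graphs in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A matching is strongly popular if it wins the majority vote of the nodes against every other matching, that is, if it is a Condorcet winner. When the preference lists contain arbitrary ties, such a matching was previously found by linear programming. For $b$-matchings, polynomial algorithms were known only for restricted ties.

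We show that in a bipartite graph $G=(V,E)$, with arbitrary capacities and arbitrary ties on both sides, one can find the strongly popular $b$-matching or decide that none exists in $\OO(|E|)$ time. The algorithm is deterministic and combinatorial. It solves a system of local equations whose values lie between $-5$ and $5$, and reads off the winner from the signs of the solution. It also handles partial orders and cyclic preferences, in time linear in the size of the comparison tables. In non-bipartite graphs with unit capacities we obtain linear time for a more restrictive notion, in which the winner must also defeat every other fractional matching.
\end{abstract}

\section{Introduction}

Popularity applies majority voting to matchings, an idea that goes back to G\"ardenfors \cite{Gar75}. Every node of a graph $G=(V,E)$ ranks its incident edges, possibly with ties, and prefers each of them to being unmatched. In an election between two matchings, a node votes for the one in which it is better off, and abstains if it is indifferent. A matching is \textbf{popular} if it loses no election, and \textbf{strongly popular} if it wins against every other matching. A strongly popular matching is thus a Condorcet winner among exponentially many candidates, and there is at most one.

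With strict preferences a strongly popular matching has to be the only stable matching, so it is easy to find \cite{BIM10}. Ties destroy this connection. Consider the path $p-a-c-q$, where $a$ is indifferent and $c$ prefers $a$ to $q$. The matching $\{pa,cq\}$ is strongly popular. However, no edge is strictly preferred by both of its ends to $\{ac\}$ either, so stability does not single out the winner. With ties, deciding whether a popular matching exists is NP-complete even in bipartite graphs \cite{BIM10,CHK17}.

Bir\'o, Irving and Manlove \cite{BIM10} asked for the complexity of finding a strongly popular matching in the presence of ties. Kir\'aly and M\'esz\'aros-Karkus \cite{KM20} gave a combinatorial algorithm for a special class of bipartite instances, which also covers $b$-matchings. Brandt and Bullinger \cite{BB22} solved the problem for matchings in all graphs by linear programming. To the best of our knowledge, for arbitrary ties in bipartite graphs no combinatorial algorithm was known for matchings, and no polynomial algorithm was known for $b$-matchings.

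Our starting point is the work of B\'erczi-Kov\'acs and Kosztol\'anyi \cite{BK23}. They showed that under strict preferences, popularity of a given matching can be tested in linear time, with no weighted optimization. They asked whether such an approach helps in \emph{finding} popular matchings, and whether similar results hold for $b$-matchings or for weak preferences. We take up these three questions together, for strong popularity in bipartite graphs. There, finding the winner turns out to be as fast as reading the input.

\subsection*{Our contribution}

\begin{enumerate}
\item In a bipartite graph with arbitrary capacities and ties, we find the strongly popular $b$-matching, or decide that there is none, in $\OO(|E|)$ time. For preferences given by pairwise comparison tables, which need not be transitive, the time is linear in the size of the tables (Theorem \ref{thm:main}).
\item The algorithm rests on a structural result. We give a system of equations, depending only on the instance, such that \emph{every} solution determines the winner whenever a winner exists (Theorem \ref{thm:sign}).
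\item In bipartite graphs the method extends to matchings with integer voter weights up to $W$, in $\OO(W|E|)$ time, and to $b$-matchings with lower quotas, in $\OO(|E|^2)$ time (Theorem \ref{thm:ext}). In an arbitrary graph it finds in $\OO(|E|)$ time a matching that defeats all other \emph{fractional} matchings, if there is one (Theorem \ref{thm:frac}).
\end{enumerate}

We do not obtain a faster algorithm for ordinary strong popularity in non-bipartite graphs.

Section \ref{sec:previous} contains the definitions and the earlier ideas that we use. Section \ref{sec:char} characterizes strong popularity by alternating walks and derives a test. Section \ref{sec:reduction} proves the main result, and Section \ref{sec:ext} gives the extensions.

\section{Previous results}\label{sec:previous}

\subsubsection*{Some notations}

Except in Subsection \ref{subsec:frac}, $G=(V,E)$ is a bipartite graph with sides $S$ and $T$ and without isolated nodes. For $F\subseteq E$, let $F(v)$ be the set of edges of $F$ at node $v$, and let $d(v):=|E(v)|$. Each node has an integer capacity $b(v)\geq 1$. A \textbf{$b$-matching} is a set $M\subseteq E$ with $|M(v)|\leq b(v)$ for all $v$. We may assume that $b(v)\leq d(v)$.

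For $f,g\in E(v)$, let $\vote_v(f,g)$ be $+1$ if $v$ prefers $f$ to $g$, let it be $-1$ if $v$ prefers $g$ to $f$, and let it be $0$ otherwise. Thus
\[
\vote_v(f,g)=-\vote_v(g,f).
\]
The symbol $\emptyset$ stands for an empty place, and $\vote_v(f,\emptyset)=1=-\vote_v(\emptyset,f)$ for every edge $f\in E(v)$. We consider two input formats. In the \textbf{list} format each node has a weak order, given as a sorted list of tie classes. In the \textbf{table} format all values $\vote_v(f,g)$ are given, and only antisymmetry is assumed. Tables cover partial orders and cyclic preferences.

Two $b$-matchings $M$ and $N$ are compared as proposed by Brandl and Kavitha \cite{BrK19}. At node $v$, take the sets $N(v)\setminus M(v)$ and $M(v)\setminus N(v)$, and add copies of $\emptyset$ to the smaller one until their sizes agree. A \textbf{pairing} at $v$ is a bijection between the two resulting sets. Its value is the sum of $\vote_v(f,e)$ over its pairs, where $f$ is from the side of $N$ and $e$ is from the side of $M$. Let $\Delta(N,M)$ be the sum, over all nodes, of the largest value of a pairing at the node. The $b$-matching $M$ is \textbf{strongly popular} if
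\[
\Delta(N,M)<0\quad\text{for every $b$-matching } N\neq M.
\]
For $b\equiv 1$ this is the notion of the introduction. Since $\Delta(N,M)+\Delta(M,N)\geq 0$, there is at most one strongly popular $b$-matching.

\subsection{Previous algorithms for strong popularity}

The algorithm of \cite{KM20} runs in polynomial time on bipartite instances in which one side has strict lists, and each node of the other side has at most one tie, at the end of its list.

For matchings, $\Delta$ is a bilinear function of the incidence vectors. Hence a popular probability distribution over matchings can be computed by linear programming, as first shown by Kavitha, Mestre and Nasre \cite{KMN11}. Brandt and Bullinger \cite{BB22} extended this to all graphs and used the fact that a strongly popular matching is the only such distribution. For $b$-matchings, $\Delta$ involves a maximum over pairings, so this argument does not apply directly.

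\subsection{Message passing for maximum weight matchings}

Our equations are modelled on max-product belief propagation. Bayati, Shah and Sharma \cite{BSS08} proved that this method converges to the maximum weight matching of a bipartite graph if the optimum is unique. Their proof follows an alternating walk and cuts it into cycles. Huang and Jebara \cite{HJ07} treated $b$-matchings, replacing the maximum by the $b$-th largest value. W\"astlund \cite{Was12} interpreted truncated equations of this kind as a two-player game. Solving such a game by raising bounded integer values is a standard technique, see \cite{BCD11}.

These results on matchings assume an objective function, while majority voting has none and may be cyclic. We show that antisymmetry of the votes can replace the objective function. Moreover, for a strongly popular $b$-matching the weights of all alternating walks are bounded from above by a constant. This bound, which is akin to the bounded dual witnesses of \cite{BK23}, gives the linear running time.

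\section{Alternating structure-based characterization}\label{sec:char}

This section adapts the characterization of popularity by Huang and Kavitha \cite{HK13} to our setting.

We attach \textbf{loops} $\ell_v^1,\ldots,\ell_v^{b(v)}$ to each node $v$. They stand for empty places: $v$ is indifferent among them and prefers every edge to them. The word \emph{edge} will never refer to a loop. Let $\wE(v)$ be the set of edges and loops at $v$. For a $b$-matching $M$, let $\wM$ be obtained by adding at each node $v$ the \emph{first} $b(v)-|M(v)|$ loops. Then exactly $b(v)$ elements of $\wE(v)$ belong to $\wM$.

A sequence $P=(f_0,v_1,f_1,\ldots,v_k,f_k)$ with $k\geq 0$ is an \textbf{alternating walk} if
\begin{itemize}
\item for $1\leq i\leq k$, both $f_{i-1}$ and $f_i$ are in $\wE(v_i)$, and exactly one of them is in $\wM$;
\item for $0<i<k$, the element $f_i$ is the edge $v_iv_{i+1}$;
\item at least one $f_i$ is an edge.
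\end{itemize}
Nodes and edges may repeat. The weight of the step $(f_{i-1},v_i,f_i)$ is $\vote_{v_i}(f,e)$, where $e$ is its element in $\wM$ and $f$ is the other one. The \textbf{weight} $w(P)$ is the sum of the weights of the steps. The walk is \textbf{closed} if $k>0$ and $f_0=f_k$ is an edge. It is \textbf{complete} if $f_0$ and $f_k$ are loops, and then $v_1$ and $v_k$ are its \textbf{end nodes}.

As $G$ is bipartite, an alternating walk traverses all occurrences of an edge in the same direction. So the part between two occurrences is a closed walk. Cutting it out leaves an alternating walk, and the two weights add up to the original one.

\begin{lemma}\label{lem:char}
A $b$-matching $M$ is strongly popular if and only if
\begin{enumerate}[i)]
\item every closed alternating walk has negative weight, and
\item every complete alternating walk with two different end nodes has negative weight.
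\end{enumerate}
\end{lemma}

\begin{proof}
$\Rightarrow:$ Let $P$ be a walk of either kind. First suppose that it repeats no edge, apart from $f_0=f_k$ in the closed case. Let $N\neq M$ be the symmetric difference of $M$ and the edge set of $P$. The degree of a node increases only if it is an end node whose loop is in $\wM$. Then it increases by one, and the node has spare capacity. So $N$ is a $b$-matching. At each node at most one step involves a loop. Hence the steps of $P$, with loops read as $\emptyset$, form pairings, and $w(P)\leq\Delta(N,M)<0$.

A general closed walk can be cut into closed walks without repeated edges, which gives i). Cutting closed walks out of a complete walk therefore only increases its weight, which gives ii).

$\Leftarrow:$ Let $N\neq M$ be a $b$-matching, and fix a pairing of largest value at each node. If an edge of $N$ is paired with $\emptyset$ at $v$, then $|M(v)|<|N(v)|$, and we replace this $\emptyset$ by a loop in $\wM$. If an edge of $M$ is paired with $\emptyset$ at $v$, then $|M(v)|>|N(v)|$, and we replace it by a loop outside $\wM$. Following the pairs splits the symmetric difference of $M$ and $N$ into closed and complete alternating walks, of total weight $\Delta(N,M)$.

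Suppose that one of the complete walks has $v$ as both end nodes. It then has an even number of edges, so one of its two extreme edges is in $M$ and the other is in $N$. Both are paired with $\emptyset$ at $v$, although only one of the two sets at $v$ was padded. This is impossible. So all the walks have negative weight, and $\Delta(N,M)<0$.
\end{proof}

\begin{lemma}\label{lem:bound}
Let $M$ be strongly popular.
\begin{enumerate}[a)]
\item Every complete alternating walk has weight at most $0$. If the weight is $0$, then its two loops are $\ell_v^i\notin\wM$ and $\ell_v^j\in\wM$ for a single node $v$, and so $i>j$.
\item Every alternating walk has weight at most $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By Lemma \ref{lem:char} we may assume that both end nodes of the walk $P$ are $v$. Its extreme edges are then some $e\in M$ and $f\notin M$. The loop next to $e$ is outside $\wM$, and this step has weight $-1$. The loop next to $f$ is in $\wM$, and this step has weight $+1$. Replace these two steps by one step between $e$ and $f$ at $v$. We get a closed walk of weight $w(P)+\vote_v(f,e)$. This is at most $-1$, so $w(P)\leq 0$.

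b) We extend the walk to a complete one. If it ends with an edge of $M$, we append a loop outside $\wM$ at the far end of this edge, losing $1$. If it ends with an edge outside $M$, we append any element of $\wM$ at the far end, losing at most $1$. If that element is an edge, we continue as in the first case. We lose at most $2$ at each end, so b) follows from a).
\end{proof}

\begin{theorem}\label{thm:test}
In a bipartite graph, strong popularity of a given $b$-matching $M$ can be tested in $\OO(|E|)$ time in the list format, and in $\OO(\sum_v d(v)^2)$ time in the table format.
\end{theorem}

\begin{proof}
We define a digraph $D$ whose vertices are the edges and loops. At a node $v\in T$, call the elements of $\wE(v)\setminus\wM$ \emph{entries} and the other elements of $\wE(v)$ \emph{exits}. At a node of $S$, exchange these roles. For each node, draw an arc from every entry to every exit, with the weight of the corresponding step. Up to reversal, the alternating walks are the directed walks of $D$ that contain an edge of $G$. Every loop is a source or a sink of $D$. An arc between two loops has weight $0$ and stays at one node, so it does not affect the tests below. The size of $D$ is $\OO(\sum_v d(v)^2)$.

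In the list format we compress $D$. Let $C_1,\ldots,C_q$ be the tie classes of $\wE(v)$, from best to worst. Put $\sigma:=1$ if $v\in T$ and $\sigma:=-1$ if $v\in S$. Replace the arcs at $v$ by auxiliary vertices $a_i^0,a_i^+,a_i^-$ ($1\leq i\leq q$) and the following arcs, whenever the indices exist:
\begin{itemize}
\item from each entry in $C_i$ to $a_i^0$, $a_{i+1}^+$ and $a_{i-1}^-$, with weights $0$, $\sigma$ and $-\sigma$;
\item from $a_i^+$ to $a_{i+1}^+$ and from $a_i^-$ to $a_{i-1}^-$, with weight $0$;
\item from $a_i^0$, $a_i^+$ and $a_i^-$ to each exit in $C_i$, with weight $0$.
\end{itemize}
Each old arc becomes a unique path of the same weight, and the auxiliary vertices span no cycle. The size of $D$ is now $\OO(|E|)$. If $M$ is strongly popular, then by Lemma \ref{lem:bound} every directed walk has weight at most $5$, even if it starts or ends at an auxiliary vertex.

To test condition i) of Lemma \ref{lem:char}, start with labels $\pi\equiv 0$. While an arc $(r,s)$ has $\pi(s)<\pi(r)+w(r,s)$, raise $\pi(s)$ to the right-hand side. Each label is the weight of a walk, so we reject if a label exceeds $5$. The arcs leaving a vertex are scanned again only when its label grows, so this takes linear time. If we have not rejected, then $D$ has no positive cycle. Its cycles of weight $0$ are exactly the cycles formed by arcs with $\pi(s)=\pi(r)+w(r,s)$. We reject if there is one.

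Now condition i) holds and every directed walk has weight at most $5$. So each prefix of a walk of nonnegative weight has weight in $[-5,5]$. Form the digraph on the pairs $(r,t)$, where $r$ is a vertex of $D$ and $t\in\{-5,\ldots,5\}$, with an arc from $(r,t)$ to $(s,t+w(r,s))$ for every arc $(r,s)$. Mark $(\ell,0)$ with the name $v$ for every loop $\ell$ that is an entry at $v$. Spread the marks along the arcs, letting each pair keep and pass on only the first two different names that it receives. This takes linear time. Each pair ends up with all names that can reach it, or with two of them. Hence condition ii) fails exactly if some pair $(\ell,t)$, where $t\geq 0$ and $\ell$ is an exit loop at a node $u$, carries a name other than $u$.
\end{proof}

\section{Reduction to a system of local equations}\label{sec:reduction}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:main}
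Let $G=(V,E)$ be a bipartite graph with arbitrary capacities. There is a deterministic algorithm that finds the strongly popular $b$-matching or decides that none exists. It takes $\OO(|E|)$ time for preference lists with arbitrary ties, and $\OO(\sum_v d(v)^2)$ time for preferences in the table format.
\end{theorem}

Put $L:=2\max_v b(v)+1$ and $\eps:=1/L$, and let $\clip(t):=\max\{-5,\min\{5,t\}\}$. For each node $v$ and each edge $g\in E(v)$ we introduce two real variables $x_v(g)$ and $y_v(g)$. The \textbf{inputs} of node $v$ are
\[
\begin{array}{lll}
x_v^{\inn}(f):=x_u(f), & y_v^{\inn}(f):=y_u(f) & \text{for an edge } f=uv,\\[3pt]
x_v^{\inn}(\ell_v^i):=-i\eps, \qquad & y_v^{\inn}(\ell_v^i):=i\eps \qquad & \text{for a loop.}
\end{array}
\]
The inputs belonging to loops are constants of absolute value less than $1/2$. The system has two equations for each $v$ and $g\in E(v)$, in which values are counted with multiplicity:
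\begin{align}
x_v(g)&=\clip\Big(\text{the $b(v)$-th smallest of } \ \vote_v(g,f)+y_v^{\inn}(f),\ \ f\in\wE(v)\setminus\{g\}\Big),\label{eq:x}\\
y_v(g)&=\clip\Big(\text{the $b(v)$-th largest of } \ \vote_v(f,g)+x_v^{\inn}(f),\ \ f\in\wE(v)\setminus\{g\}\Big).\label{eq:y}
\end{align}

The equations describe a debate between two players, each claiming to know the winner. When an edge $g$ of one player arrives at node $v$, the other player names $b(v)$ elements that $v$ should have instead. The first player selects one of them, $f$. Node $v$ votes between $g$ and $f$, and the debate moves along $f$ with the roles exchanged. The variables $x$ and $y$ are the gains of a fixed player when the arriving edge is, respectively, that player's or the opponent's. A player who follows the true winner can keep the walk alternating, and so gains on every cycle. The next theorem makes this precise.

\begin{theorem}\label{thm:sign}
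Suppose that the bipartite graph $G$ has a strongly popular $b$-matching $M$. Then every solution $(x,y)$ of \eqref{eq:x}--\eqref{eq:y} satisfies
\[
M=\{\,e=uv\in E:\ x_u(e)+x_v(e)>0\,\}.
\]
\end{theorem}

For the path in the introduction, this sum is $1+2\eps$ on $pa$ and $cq$, and $-1-2\eps$ on $ac$.

\begin{proof}
Let $z_v(g):=x_v(g)$ if $g\in M$, and $z_v(g):=y_v(g)$ otherwise. Similarly, let $z_v^{\inn}(f):=x_v^{\inn}(f)$ if $f\in\wM$, and $z_v^{\inn}(f):=y_v^{\inn}(f)$ otherwise. So $z_v^{\inn}(f)=z_u(f)$ for every edge $f=uv$.

\begin{claim}\label{cl:step}
If $z_v(g)<5$, then there is an $f\in\wE(v)$ such that $(g,v,f)$ is an alternating walk and
\[
z_v(g)\geq z_v^{\inn}(f)-w(g,v,f).
\]
\end{claim}

\begin{proof}
As $z_v(g)<5$, it is at least the argument of $\clip$ in its equation.

Suppose that $g\in M$. Take $b(v)$ elements giving the smallest values in \eqref{eq:x}. Only $b(v)-1$ elements of $\wE(v)\setminus\{g\}$ are in $\wM$, so one of the chosen elements, say $f$, is outside $\wM$. Then $x_v(g)\geq\vote_v(g,f)+y_v^{\inn}(f)$, and $\vote_v(g,f)=-w(g,v,f)$.

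Suppose that $g\notin M$. All the $b(v)$ elements of $\wM$ at $v$ occur in \eqref{eq:y}. Let $f$ be one with the smallest value among them. Then $y_v(g)\geq\vote_v(f,g)+x_v^{\inn}(f)$, and $\vote_v(f,g)=-w(g,v,f)$.
\end{proof}

\begin{claim}\label{cl:positive}
Every edge $e=uv$ of $G$ satisfies $z_u(e)+z_v(e)>0$.
\end{claim}

\begin{proof}
We build an alternating walk, starting with $e$ and moving towards $v$. Suppose that the current edge $g$ has arrived at node $s$. If $z_s(g)=5$, we stop with final value $5$. Otherwise we take the step $(g,s,f)$ given by Claim \ref{cl:step}. If $f$ is a loop, we stop with final value $z_s^{\inn}(f)$. If it is an edge, we continue at its other end.

No edge is repeated. Otherwise, summing the inequalities of Claim \ref{cl:step} between two occurrences would give a closed walk of nonnegative weight, contradicting Lemma \ref{lem:char}. So the process stops, with some final value $t_1$. In the same way we build a walk from $e$ towards $u$, with final value $t_2$. Joining the two walks at $e$ gives an alternating walk $P$. Summing all the inequalities gives
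\[
z_u(e)+z_v(e)\geq t_1+t_2-w(P).
\]

If $t_1$ or $t_2$ is $5$, the right-hand side is at least $5-\frac12-4>0$ by Lemma \ref{lem:bound} b). Otherwise $P$ is complete and $t_1+t_2>-1$, which settles the case $w(P)\leq -1$. By Lemma \ref{lem:bound} a), the only remaining case is $w(P)=0$, with loops $\ell_s^i\notin\wM$ and $\ell_s^j\in\wM$ where $i>j$. Then $t_1+t_2=(i-j)\eps>0$.
\end{proof}

For $e=uv\in M$, Claim \ref{cl:positive} says that $x_u(e)+x_v(e)>0$.

Next observe that $(x',y'):=(-y,-x)$ is also a solution. Indeed, negation commutes with $\clip$ and exchanges the $b(v)$-th smallest and the $b(v)$-th largest value. It also exchanges $\vote_v(f,g)$ with $\vote_v(g,f)$, and the two constants of each loop with each other. Apply Claim \ref{cl:positive} to this solution and an edge $e=uv\notin M$. We get $y'_u(e)+y'_v(e)>0$, that is, $x_u(e)+x_v(e)<0$.
\end{proof}

\subsection{Solving the system}\label{subsec:solve}

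In this subsection we do not assume that a winner exists. Write the system as $\xi=F(\xi)$, where $\xi=(x,y)$. The map $F$ is monotone in the variables and in the loop constants. Raising the variables in steps of $\eps$ would be too slow, so we solve a sequence of integer systems instead.

For $\theta=0,\ldots,L-1$ let $r_\theta(t):=\lfloor t+\theta\eps\rfloor$. Let $F_\theta$ be obtained from $F$ by applying $r_\theta$ to all loop constants. As $\theta$ grows, each rounded constant changes just once. The value $r_\theta(-i\eps)$ rises from $-1$ to $0$ at $\theta=i$, and $r_\theta(i\eps)$ rises from $0$ to $1$ at $\theta=L-i$. The algorithm is as follows.

\begin{enumerate}
\item Set all coordinates of an integer vector $\zeta$ to $-5$.
\item For $\theta=0,1,\ldots,L-1$, perform the following \emph{round}: while some coordinate of $\zeta$ is smaller than the same coordinate of $F_\theta(\zeta)$, raise it by $1$.
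\item Let $\zeta^\theta$ denote the vector at the end of round $\theta$. Return $\xi:=\eps\sum_{\theta=0}^{L-1}\zeta^\theta$.
\end{enumerate}

The vector $\zeta$ is not reset between the rounds, so each coordinate is raised at most ten times in total.

\begin{lemma}\label{lem:solution}
The returned vector satisfies $\xi=F(\xi)$.
\end{lemma}

\begin{proof}
By monotonicity, $\zeta\leq F_\theta(\zeta)$ holds throughout round $\theta$. Hence $\zeta^\theta=F_\theta(\zeta^\theta)$.

We also have $\zeta\leq\zeta^0+\mathbf{1}$ at all times. Indeed, as long as this holds, no input exceeds its value at the end of round $0$ by more than $1$. Then $F_\theta(\zeta)\leq F_0(\zeta^0)+\mathbf{1}=\zeta^0+\mathbf{1}$, so the next raise preserves the bound.

Consider a coordinate, and let $h$ be its value in $\zeta^0$. Either it never changes again, and its value in $\xi$ is $h$. Or it rises to $h+1$ in some round $\tau\geq 1$, and its value in $\xi$ is $h+(L-\tau)\eps$. In both cases $r_\theta$ maps its value in $\xi$ to its value in $\zeta^\theta$. Thus $r_\theta(\xi)=\zeta^\theta$.

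The function $r_\theta$ is monotone, fixes the integers, and commutes with adding an integer. So it commutes with all operations in \eqref{eq:x}--\eqref{eq:y}, and
\[
r_\theta(F(\xi))=F_\theta(r_\theta(\xi))=\zeta^\theta\qquad\text{for all }\theta.
\]
The coordinates of $F(\xi)$ are multiples of $\eps$, and every multiple $t$ of $\eps$ satisfies $t=\eps\sum_\theta r_\theta(t)$. Therefore $F(\xi)=\eps\sum_\theta\zeta^\theta=\xi$.
\end{proof}

\begin{lemma}\label{lem:time}
The algorithm can be implemented in $\OO(|E|)$ time in the list format, and in $\OO(\sum_v d(v)^2)$ time in the table format.
\end{lemma}

\begin{proof}
There are $\OO(|E|)$ variables, loops and rounds. We sort the changes of the loop constants into buckets by their rounds. To compute $\xi$, it is enough to store $\zeta^0$ and the round of each later raise. It remains to find the coordinates that can be raised.

Fix a node $v$ and consider the equations \eqref{eq:y} at $v$. Write $h_f$ for the current integer input of $f\in\wE(v)$, and put $k:=b(v)$. For $t\in\{-4,\ldots,5\}$, the right-hand side for $g$ is at least $t$ exactly if
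\begin{equation}\label{eq:count}
\big|\{f\in\wE(v)\setminus\{g\}:\ \vote_v(f,g)+h_f\geq t\}\big|\geq k.
\end{equation}
The equations \eqref{eq:x} lead to the same condition, with the preferences reversed and $k:=|\wE(v)|-b(v)$. We report each pair $(g,t)$ when \eqref{eq:count} becomes true. The reports are kept in a queue. Processing one raises the variable in unit steps until it is at least $t$, and a round ends when the queue is empty.

In the table format we keep a counter for each pair $(g,t)$. A change of an input costs $\OO(d(v))$ time, and there are $\OO(d(v))$ changes at $v$.

In the list format, let $C_1,\ldots,C_q$ be the tie classes of $\wE(v)$, from best to worst. We maintain the numbers $n(i,s):=|\{f\in C_i: h_f\geq s\}|$. Put
\[
c_t(i):=\sum_{j<i}n(j,t-1)+n(i,t)+\sum_{j>i}n(j,t+1).
\]
For $g\in C_i$, the left-hand side of \eqref{eq:count} is $c_t(i)-1$ if $h_g\geq t$, and $c_t(i)$ otherwise. A unit increase of an input raises $c_t(i)$ by at most one. So if \eqref{eq:count} is false initially, it can become true only at a moment when $c_t(i)$ reaches $k$ or $k+1$.

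The number $c_t(i)$ is non-decreasing both in $i$ and in time. For each $t$ and each $\kappa\in\{k,k+1\}$, we keep a pointer to the largest $i$ with $c_t(i)<\kappa$, if there is one, and store this value $c_t(i)$. The pointer starts at $q$ and only moves down. When an input rises to $s$, one number $n(i,s)$ changes, and only the stored values with $t\in\{s-1,s,s+1\}$ may change. These updates take constant time. A move of a pointer also takes constant time, because
\[
c_t(i-1)=c_t(i)-n(i-1,t-1)+n(i-1,t)-n(i,t)+n(i,t+1).
\]
Whenever a pointer leaves a class, also during the initialization, we check \eqref{eq:count} for the edges of that class and report those that satisfy it. Each pointer leaves each class at most once. So the total time at $v$ is $\OO(d(v))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Compute a solution $(x,y)$ by Lemmas \ref{lem:solution} and \ref{lem:time}. Let $M$ be the set of edges $e=uv$ with $x_u(e)+x_v(e)>0$. If $M$ is a $b$-matching and passes the test of Theorem \ref{thm:test}, return it. Otherwise there is no strongly popular $b$-matching, by Theorem \ref{thm:sign}.
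\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Weighted voters and lower quotas}

In the model of Heeger and Cseh \cite{HC21}, the vote of each node is multiplied by its weight. With lower quotas, only those $b$-matchings take part in the elections that give each node $v$ at least $a(v)$ edges. Elections among perfect matchings are a special case.

\begin{theorem}\label{thm:ext}
Let $G$ be bipartite, with preference lists that may contain arbitrary ties. In each of the following settings we can find the strongly popular solution or decide that none exists:
\begin{enumerate}[a)]
\item for matchings with voter weights $\omega_v\in\{1,\ldots,W\}$, in $\OO(W|E|)$ time;
\item for $b$-matchings with unweighted voters and integer lower quotas $0\leq a(v)\leq b(v)\leq d(v)$, in $\OO(|E|^2)$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
We replace the bound $5$ by a parameter $K$, both in $\clip$ and in the test of Theorem \ref{thm:test}. Each variable and each label is then raised $\OO(K)$ times, each node has $\OO(K)$ pointers, and the digraph of pairs has $\OO(K)$ layers. The running time becomes $\OO(K|E|)$.

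a) Use $\omega_v\vote_v$ in place of $\vote_v$. Lemma \ref{lem:char} holds with the same proof. Each node has a single loop, so a complete walk has two different end nodes. Thus for a strongly popular $M$ all complete walks have negative weight, and the proof of Lemma \ref{lem:bound} b) bounds the weight of every alternating walk by $4W$. So Theorem \ref{thm:sign} holds with $K:=5W$ and with all loop constants equal to $0$. The system is now integral, and a single round solves it. In Lemma \ref{lem:time} the shifts $t\pm1$ and $s\pm 1$ become $t\pm\omega_v$ and $s\pm\omega_v$. In the test we take $\sigma=\pm\omega_v$, and directed walks have weight at most $4W+W=K$ if $M$ is strongly popular.

b) Give node $v$ only $b(v)-a(v)$ loops. A loop outside $\wM$ now exists at $v$ exactly if $|M(v)|>a(v)$. With this observation, Lemma \ref{lem:char} and Lemma \ref{lem:bound} a) hold with the same proofs for the $b$-matchings that meet the quotas. For a strongly popular $M$, cutting out closed walks shows that every alternating walk has weight at most $|E|+1$. This replaces Lemma \ref{lem:bound} b), and we take $K:=|E|+2$. If $a(v)=d(v)$, the equations at $v$ have too few terms. In this case all edges at $v$ are in $M$, and we fix $x_v(g):=K$ and $y_v(g):=-K$. The walks in Claim \ref{cl:positive} then stop at $v$, and the symmetry $(x,y)\mapsto(-y,-x)$ is preserved. The rest is unchanged, except that the final test also checks the quotas.
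\end{proof}

\subsection{Fractional strong popularity in arbitrary graphs}\label{subsec:frac}

Now let $G$ be any graph and let $b\equiv 1$, so that each node has one loop. A \textbf{fractional matching} is a nonnegative vector $p$ on the edges and loops with $\sum_{f\in\wE(v)}p_f=1$ for each $v$. For a matching $M$, let $\wM(v)$ be the element of $\wM$ at $v$, and put
\[
\Delta(p,M):=\sum_{v\in V}\ \sum_{f\in\wE(v)}p_f\cdot\vote_v(f,\wM(v)).
\]
In \cite{BK23}, $M$ is called fractional popular if $\Delta(p,M)\leq 0$ for all $p$. We call $M$ \textbf{strongly fractional popular} if $\Delta(p,M)<0$ for every fractional matching $p$ other than the incidence vector $\chi_{\wM}$. Such a matching is strongly popular.

\begin{theorem}\label{thm:frac}
Let $G$ be an arbitrary graph, with preference lists that may contain arbitrary ties. In $\OO(|E|)$ time we can find a strongly fractional popular matching or decide that none exists.
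\end{theorem}

\begin{proof}
Let $G'$ be the bipartite graph with two nodes $v',v''$ for each $v\in V$, and two edges $u'v''$, $v'u''$ for each $uv\in E$. Both copies of a node inherit its preferences. For a matching $M$ of $G$, let $M'$ consist of both copies of its edges. For a matching $N$ of $G'$, let $p^N$ assign to each edge and loop of $G$ half the number of its copies in $\widetilde N$. Then $p^N$ is a fractional matching and
\[
\Delta(N,M')=2\Delta(p^N,M).
\]
Moreover, $p^N=\chi_{\wM}$ holds exactly if $N=M'$.

Every fractional matching $p$ is a convex combination of vectors $p^N$. Indeed, placing $p_f$ on both copies of each $f$ gives a fractional matching of the bipartite graph $G'$, and this is a convex combination of matchings. Hence $M$ is strongly fractional popular if and only if $M'$ is strongly popular in $G'$.

Apply Theorem \ref{thm:main} to $G'$. A strongly popular matching of $G'$ is unique, so it is invariant under exchanging the two copies of all nodes. It therefore has the form $M'$, and we return $M$.
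\end{proof}

The two notions differ in non-bipartite graphs. Join two disjoint triangles by an edge, and let every node be indifferent among its edges. The only perfect matching is strongly popular, but it ties with the fractional matching that has value $1/2$ on the edges of the triangles.

\section*{Open questions}

Is there a near-linear time algorithm for strong popularity with ties in non-bipartite graphs? The case of indifferent nodes already contains the problem of finding a unique perfect matching, which Gabow, Kaplan and Tarjan \cite{GKT01} solved in $\OO(|E|\log^4|V|)$ time. Our proof fails there because a walk can turn around on an odd cycle and traverse an edge in both directions. The Gallai--Edmonds approach of \cite{BK23} may help with this. For $b$-matchings with ties in non-bipartite graphs, we do not know whether the problem is solvable in polynomial time.

\end{document}
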